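\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\fn}{\mathsf{FN}}
\newcommand{\fp}{\mathsf{FP}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of Surrogate Calibration\\ for Linear-fractional Utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F$_\beta$-measure and the Jaccard index are ratios of expectations, so the usual theory of surrogate losses does not apply to them directly. Bao and Sugiyama introduced a fractional surrogate for these metrics and gave conditions under which it is calibrated. We prove their theorem for both metrics by one short, self-contained argument. Each ratio is replaced by a cost-sensitive risk. The hypotheses then imply that a score of the wrong sign is never better than the score zero, and an exchange of scores finishes the proof. We keep the original constants and the two standing assumptions of the original paper: the loss dominates the 0/1-loss, and the surrogate is differentiable. Differentiability at the maximizers suffices. We also show that the theorem is false if either assumption is dropped, and we find the exact condition that can replace differentiability.
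\end{abstract}

\section{Introduction}
\label{sec:intro}

When one class is rare, a binary classifier is often judged by its F$_\beta$-measure or Jaccard index. Both are \emph{linear-fractional metrics}, that is, ratios of affine functions of the confusion matrix \citep{Koyejo14}. They can be optimized by thresholding an estimate of the class-posterior probability \citep{Koyejo14}, or by solving a series of cost-sensitive problems \citep{Parambath14}.

\citet{Bao20} proposed to substitute a convex loss $\phi$ into the numerator and the denominator and to maximize the resulting ratio. Their main result (Theorems~9 and~10 in the arXiv version) states that this surrogate is \emph{calibrated}: every sequence that maximizes it also maximizes the metric. The loss must have a kink at the origin, and the optimal surrogate value must be large enough. Their argument describes the Bayes classifiers through a functional derivative, reduces calibration to a gap condition, and analyzes a stationarity equation case by case for each metric.

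Our goal is a proof that needs none of these three ingredients. It follows the chain
\[
\text{maximize }\U_\phi
\;\Longleftrightarrow\;
\text{minimize }\fn_\phi+\gamma\,\fp_\phi
\;\Longrightarrow\;
\text{minimize }\fn+c\,\fp
\;\Longleftrightarrow\;
\text{maximize }\U,
\]
in which the metric enters only through two numbers $\gamma$ and $c$.

\medskip\noindent
\textbf{Contributions:}
(i)~\emph{Short proof} (Secs.~\ref{sec:linear} and~\ref{sec:calibration}): We prove the theorem for both metrics at once, for arbitrary maximizing sequences, using no result beyond elementary convexity and integration. The same argument handles general linear-fractional metrics (App.~\ref{app:general}).
(ii)~\emph{Necessity analysis} (Sec.~\ref{sec:necessity}): Two assumptions of \citet{Bao20} appear in their text and proofs but are not repeated in their theorem statements. Without them the statements are false. We give counterexamples, and a necessary and sufficient condition in place of differentiability.

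\section{Preliminaries}
\label{sec:prelim}

Let $(X,Y)\sim\P$ with $Y\in\{\pm1\}$, and write $\eta(x)\doteq\P(Y=+1\mid X=x)$ and $\pi\doteq\E[\eta]>0$. We omit the argument $X$ in expectations and write $\P(S)$ for $\P(X\in S)$. A measurable real function $f$ predicts $\sgn f$, where $\sgn 0=-1$. For a loss $\phi:\R\to\R_{\ge0}$, the error probabilities and their surrogates are
\begin{align*}
\fn(f)&\doteq\E[\eta\,\ind_{\{f\le0\}}], & \fp(f)&\doteq\E[(1-\eta)\ind_{\{f>0\}}],\\
\fn_\phi(f)&\doteq\E[\eta\,\phi(f)], & \fp_\phi(f)&\doteq\E[(1-\eta)\phi(-f)].
\end{align*}
The first two rows of Tab.~\ref{tab:metrics} give the utilities $\U=N/D$ and the surrogate utilities $\U_\phi=N_\phi/D_\phi$ of \citet{Bao20} in this notation. The domain of $\U_\phi$ consists of all measurable $f$ for which $\fn_\phi(f)$ and $\fp_\phi(f)$ are finite. Put
\[
\U^\dagger\doteq\sup_f\U(f),\qquad u\doteq\sup_f\U_\phi(f).
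\]
A sequence \emph{maximizes} a functional if its values tend to the supremum, and \emph{minimizes} it if they tend to the infimum.

\begin{table}[t]
\centering
\caption{The two metrics, with $k\doteq1+\beta^2$. The two middle rows hold for every $v\in\R$, up to additive terms that do not depend on $f$.}
\label{tab:metrics}
\medskip
\renewcommand{\arraystretch}{1.9}
\begin{tabular}{lcc}
\toprule
 & F$_\beta$-measure & Jaccard index\\
\midrule
$\U=N/D$ & $\dfrac{k(\pi-\fn)}{k\pi-\fn+\fp}$ & $\dfrac{\pi-\fn}{\pi+\fp}$\\
$\U_\phi=N_\phi/D_\phi$ & $\dfrac{k(\pi-\fn_\phi)}{k\pi+\fn_\phi+\fp_\phi}$ & $\dfrac{\pi-\fn_\phi}{\pi+\fp_\phi}$\\
\midrule
$vD-N$ & $(k-v)\fn+v\,\fp$ & $\fn+v\,\fp$\\
$vD_\phi-N_\phi$ & $(k+v)\fn_\phi+v\,\fp_\phi$ & $\fn_\phi+v\,\fp_\phi$\\
\midrule
true cost $c$ & $\U^\dagger/(k-\U^\dagger)$ & $\U^\dagger$\\
surrogate cost $\gamma$ & $u/(k+u)$ & $u$\\
\bottomrule
\end{tabular}
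\end{table}

\begin{definition}[Calibration; \citealp{Bao20}]
$\U_\phi$ is \emph{calibrated} at $\P$ if every sequence that maximizes $\U_\phi$ also maximizes $\U$.
\end{definition}

The hypotheses below involve $u$, which depends on $\P$. Calibration is asserted at every $\P$ that satisfies them.

\begin{definition}[$\tau$-discrepancy; \citealp{Bao20}]
Let $\phi$ be convex and non-increasing, and let $d_-\le d_+\le0$ be its left and right derivatives at $0$. It is \emph{$\tau$-discrepant} if $d_+\ge\tau d_-$.
\end{definition}

\noindent
\textbf{Standing Assumptions:}
In their Sec.~3.1, \citet{Bao20} take $\phi$ to dominate the 0/1-loss, and assume from then on that $\U_\phi$ is Fr\'echet differentiable. Their calibration proofs use the first assumption through $\U_\phi\le\U$, and the second by taking a directional derivative at a maximizer. We need only directional derivatives, so we call $\U_\phi$ \emph{differentiable at $f$} if $t\mapsto\U_\phi(f+t\ind_S)$ is differentiable at $0$ for every measurable set $S$.
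\begin{itemize}
\item[(A1)] $\phi(t)\ge\ind_{\{t\le0\}}$ for all $t$.
\item[(A2)] Either $\U_\phi$ is differentiable everywhere, or it attains its supremum and is differentiable at every maximizer.
\end{itemize}
The first alternative in (A2) covers the assumption as originally stated, and the second covers the way it is used. The distinction matters, as we explain in Sec.~\ref{sec:necessity}.

\section{Surrogate Utility and Linearization}
\label{sec:linear}

We first remove the fractions. The device is that of \citet{Dinkelbach67}. We state it for sequences and allow unbounded denominators, so that it applies to both $\U$ and $\U_\phi$.

\begin{lemma}[Linearization]
\label{lem:linear}
Let $A,B$ be non-negative real functions on a set. Let $V=N/D$, where $N,D$ are affine in $(A,B)$ and $\inf D>0$. Suppose that $v\doteq\sup V$ is finite and $vD-N=pA+qB+\mathrm{const}$ with $p,q>0$. Then a sequence maximizes $V$ if and only if it minimizes $A+(q/p)B$.
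\end{lemma}

\begin{proof}
Let $G\doteq vD-N=(v-V)D\ge0$. Since $p,q>0$, each of $A$, $B$ and $D$ is at most $M(1+G)$ for some constant $M$. Hence
\[
\frac{G}{M(1+G)}\le v-V\le\frac{G}{\inf D}.
\]
So $V\to v$ if and only if $G\to0$. In particular $\inf G=0$, and the claim follows.
\end{proof}

\section{Calibration Analysis: From Surrogate Cost to True Cost}
\label{sec:calibration}

We now state and prove the main result. The original statement also asks that $\phi$ be differentiable almost everywhere, which convexity already implies.

\begin{theorem}[F$_\beta$- and Jaccard-calibration]
\label{thm:main}
Let $\phi:\R\to\R_{\ge0}$ be convex, non-increasing and $\tau$-discrepant, and assume (A1) and (A2). Suppose that
\begin{align*}
&0<\tau<\beta^2\quad\text{and}\quad u\ge\frac{(1+\beta^2)\tau}{\beta^2-\tau} &&\text{for the F$_\beta$-measure},\\
&0<\tau<1\quad\text{and}\quad u\ge\tau &&\text{for the Jaccard index}.
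\end{align*}
Then $\U_\phi$ is calibrated at $\P$.
\end{theorem}

\begin{proof}
\emph{Step 1: The two costs are close.}
By (A1), $\fn_\phi\ge\fn$ and $\fp_\phi\ge\fp$, so $0<u\le\U^\dagger\le1$. Take $c$ and $\gamma$ from Tab.~\ref{tab:metrics}. By Lemma~\ref{lem:linear}, we must show that every sequence $(f_l)$ that minimizes $\calR_\phi\doteq\fn_\phi+\gamma\,\fp_\phi$ also minimizes $\calR\doteq\fn+c\,\fp$.

For the F$_\beta$-measure, the hypothesis on $u$ rearranges to $\gamma\ge\tau/\beta^2$, so $\tau/\beta^2\le\gamma<c\le1/\beta^2$. For the Jaccard index, $\tau\le\gamma\le c\le1$. In both cases $\tau<1$ and
\begin{equation}
\tau c\le\gamma\le c/\tau.
\label{eq:costs}
\end{equation}
Since $u>0$, the loss takes a value below $1\le\phi(0)$. Hence $d_-<0$, and $d_+\ge\tau d_->d_-$.

\medskip\noindent
\emph{Step 2: A wrong sign is no better than zero.}
Let $w\doteq\eta-c(1-\eta)$ and $S(f)\doteq\{\sgn f\ne\sgn w\}$. Since $\calR(f)=\pi-\E[w\ind_{\{f>0\}}]$,
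\begin{equation}
\calR(f)-\inf\calR=\E\bigl[|w|\ind_{S(f)}\bigr].
\label{eq:excess}
\end{equation}
Next, $\calR_\phi(f)=\E[C_X(f(X))]$ for the convex functions
\[
C_x(t)\doteq\eta(x)\phi(t)+\gamma(1-\eta(x))\phi(-t).
\]
By $d_+\ge\tau d_-$ and \eqref{eq:costs}, their one-sided derivatives at $0$ satisfy
\begin{equation}
\begin{aligned}
C_x'(0+)&=\eta d_+-\gamma(1-\eta)d_-\;\ge\;|d_-|\bigl(\gamma(1-\eta)-\tau\eta\bigr)\;\ge\;-\tau|d_-|\,w,\\
C_x'(0-)&=\eta d_--\gamma(1-\eta)d_+\;\le\;|d_-|\bigl(\tau\gamma(1-\eta)-\eta\bigr)\;\le\;-|d_-|\,w.
\end{aligned}
\label{eq:slopes}
\end{equation}
Thus $C_x$ is non-decreasing on $[0,\infty)$ if $w(x)\le0$, and non-increasing on $(-\infty,0]$ if $w(x)\ge0$. In particular, $C_x(f(x))\ge C_x(0)$ for all $x\in S(f)$.

\medskip\noindent
\emph{Step 3: Exchange the wrong scores.}
Let $Z\doteq\{x\mid 0\text{ minimizes }C_x\}$. For $x\notin Z$, let $h(x)$ be the first rational, in a fixed enumeration, such that $\delta(x)\doteq C_x(0)-C_x(h(x))>0$. One exists because $C_x$ is continuous. On $Z$, put $h=\delta=0$. Then $Z$, $h$ and $\delta$ are measurable. By Step~2, replacing $f$ by $h$ on $S(f)$ lowers $\calR_\phi$ by at least $\E[\delta\ind_{S(f)}]$. Hence $\E[\delta\ind_{S(f)}]\le\calR_\phi(f)-\inf\calR_\phi$, and for every $\varepsilon>0$,
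\[
\P(S(f_l)\setminus Z)\le\P(0<\delta\le\varepsilon)+\frac{\calR_\phi(f_l)-\inf\calR_\phi}{\varepsilon}.
\]
Letting $l\to\infty$ and then $\varepsilon\to0$ gives
\begin{equation}
\P(S(f_l)\setminus Z)\to0.
\label{eq:outside}
\end{equation}

\noindent
\emph{Step 4: The set $Z$ is null.}
Setting a function to zero on $Z$ does not increase $\calR_\phi$. By Lemma~\ref{lem:linear}, this operation preserves the maximizers and the maximizing sequences of $\U_\phi$. So either alternative of (A2) yields a point of differentiability $g$ that vanishes on $Z$ and has $v\doteq\U_\phi(g)>0$. For $g_t\doteq g+t\ind_Z$, Tab.~\ref{tab:metrics} gives
\[
\bigl(v-\U_\phi(g_t)\bigr)D_\phi(g_t)=a\,\phi(t)+b\,\phi(-t)+\mathrm{const},
\]
where $a$ and $b$ are positive multiples of $\E[\eta\ind_Z]$ and $\E[(1-\eta)\ind_Z]$. The left side is differentiable at $t=0$, because its first factor is differentiable and zero there and its second factor is continuous. The derivative of the right side jumps by $(a+b)(d_+-d_-)$. Hence $a=b=0$, that is, $\P(Z)=0$.

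Now \eqref{eq:outside} reads $\P(S(f_l))\to0$. As $w$ is bounded, \eqref{eq:excess} shows that $(f_l)$ minimizes $\calR$.
\end{proof}

\section{Necessity Analysis: The Role of the Standing Assumptions}
\label{sec:necessity}

In this section, we show that neither standing assumption can be removed. For (A1), take $\phi\equiv0$. Then $\U_\phi\equiv1$ satisfies all the other hypotheses for small $\tau$, but the maximizer $f\equiv-1$ has utility $0$. The following example deals with (A2).

\medskip\noindent
\textbf{A Counterexample:}
Consider the Jaccard index with $\phi(t)=\max\{1-3t,\,1-t,\,0\}$, which satisfies (A1) and is $\frac13$-discrepant. Let $X$ be uniform on $[0,1]$, with $\eta=1$ on the left half and $\eta=\frac12$ on the right half, so that $\pi=\frac34$. Since $2\phi(t)+\phi(-t)\ge3+|t|$, we have $2\fn_\phi+\fp_\phi\ge\frac34$, which is equivalent to $\U_\phi\le\frac12$. Equality holds exactly when, almost surely, $f\ge1$ on the left half and $f=0$ on the right half. Thus $u=\frac12\ge\tau$, and every hypothesis except (A2) holds. Yet every maximizer has Jaccard index $\frac23$, while $f\equiv1$ has $\frac34$. Changing the convention for $\sgn0$ does not help, because using $-1/l$ on the right half still gives a maximizing sequence.

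\medskip
The set $Z$ is the only obstacle to calibration. The proofs of the next two results are in App.~\ref{app:necessity}.

\begin{theorem}[Exact condition]
\label{thm:exact}
Assume the hypotheses of Theorem~\ref{thm:main} except (A2), and let $\rho\doteq d_+/d_-$. Then $0<\rho\le\tau$, and $\U_\phi$ is calibrated at $\P$ if and only if
\[
\P\Bigl(\rho\gamma\le\frac{\eta}{1-\eta}\le\frac{\gamma}{\rho}\ \text{ and }\ \frac{\eta}{1-\eta}\ne c\Bigr)=0.
\]
\end{theorem}

\begin{proposition}[Failure without differentiability]
\label{prop:failure}
Let $\phi$ be convex, non-increasing and $\tau$-discrepant, with (A1) and $\inf\phi=0$. Let $0<\tau<\beta^2/(2+\beta^2)$ for the F$_\beta$-measure, or $0<\tau<1$ for the Jaccard index. Then there is a distribution at which all hypotheses of Theorem~\ref{thm:main} except (A2) hold and $\U_\phi$ is not calibrated. It can be chosen so that both $X$ and $\eta(X)$ have densities.
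\end{proposition}

Proposition~\ref{prop:failure} covers the loss used in the experiments of \citet{Bao20},
\begin{equation}
\phi(t)=\log_2\bigl(1+e^{-\min\{t,\tau t\}}\bigr),
\label{eq:logistic}
\end{equation}
with their choices $\tau=0.33$ for the F$_1$-measure and $\tau=0.75$ for the Jaccard index.

\medskip\noindent
\textbf{Remark:}
If $X$ has a density, differentiability \emph{everywhere} is incompatible with the other hypotheses of Theorem~\ref{thm:main}. Indeed, take $f$ with $\U_\phi(f)>0$ and set it to zero on a set of positive probability, small enough that $\U_\phi$ stays positive. The computation in Step~4 shows that $\U_\phi$ is not differentiable at the resulting function. The content of the theorem therefore lies in the second alternative of (A2). That alternative can hold together with all the other hypotheses, also with noisy labels (App.~\ref{app:example}).

\section{Related Work}
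\label{sec:related}

The tools in our proof come from three lines of research.

\emph{(i) Linearization of fractional metrics:}
The passage from $N/D$ to $vD-N$ is standard in fractional programming \citep{Dinkelbach67}. \citet{Parambath14} used it to reduce the F-measure to cost-sensitive classification. \citet{Kotlowski17} and \citet{Mao25} used it to obtain regret bounds for linear-fractional metrics. That $\sgn w$ is optimal is due to \citet{Koyejo14}; see \citet{DellaVecchia26} for a recent derivation without functional derivatives, including an identity like \eqref{eq:excess}. These works analyze plug-in rules or cost-sensitive surrogates. We apply the linearization to the fractional surrogate as well.

\emph{(ii) Calibration of convex losses:}
Comparing a wrong-signed score with zero, as in Steps~2 and~3, is the idea behind the analysis of convex losses by \citet{Zhang04} and \citet{Bartlett06}. \citet{Scott12} treats the cost-sensitive case. In our setting the surrogate cost $\gamma$ generally differs from the true cost $c$, and the kink absorbs the difference.

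\emph{(iii) Classification with rejection:}
\citet{Bartlett08} use a hinge loss with a kink at the origin so that the optimal score is zero on an interval of posterior probabilities. Our set $Z$ is such a rejection region, and the loss in our counterexample is their generalized hinge loss.

\medskip\noindent
\textbf{Remark:}
The only earlier argument for Theorem~\ref{thm:main} that we know is the original one. It passes from maximizers to sequences through a gap condition \citep[Proposition~15]{Bao20}: the supremum of $\U_\phi$ over functions that are not optimal for $\U$ must be smaller than $u$. This condition fails when $X$ has a density and $\P(w\ne0)>0$, because one can replace a near-maximizer by $-\sgn w$ on an arbitrarily small subset of $\{w\ne0\}$. Step~3 avoids the need for a gap.

\section{Conclusion}
\label{sec:conclusion}

After linearization, the numerical conditions of \citet{Bao20} ensure that the surrogate cost and the true cost agree up to the factor $\tau$. Two slope inequalities then force the correct sign wherever zero is not an optimal score, and differentiability makes the remaining set null. Without differentiability, calibration holds exactly under the condition of Theorem~\ref{thm:exact}.

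\begin{thebibliography}{99}

\bibitem[Bao and Sugiyama(2020)]{Bao20}
H.~Bao and M.~Sugiyama.
Calibrated surrogate maximization of linear-fractional utility in binary classification.
In \emph{AISTATS}, PMLR 108:2337--2347, 2020. arXiv:1905.12511.

\bibitem[Bartlett et~al.(2006)]{Bartlett06}
P.~L. Bartlett, M.~I. Jordan, and J.~D. McAuliffe.
Convexity, classification, and risk bounds.
\emph{Journal of the American Statistical Association}, 101:138--156, 2006.

\bibitem[Bartlett and Wegkamp(2008)]{Bartlett08}
P.~L. Bartlett and M.~H. Wegkamp.
Classification with a reject option using a hinge loss.
\emph{Journal of Machine Learning Research}, 9:1823--1840, 2008.

\bibitem[Della~Vecchia(2026)]{DellaVecchia26}
A.~Della~Vecchia.
Post-processing guarantees for classification under linear-fractional performance metrics.
arXiv:2612.30340, 2026.

\bibitem[Dinkelbach(1967)]{Dinkelbach67}
W.~Dinkelbach.
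On nonlinear fractional programming.
\emph{Management Science}, 13:492--498, 1967.

\bibitem[Kot{\l}owski and Dembczy\'nski(2017)]{Kotlowski17}
W.~Kot{\l}owski and K.~Dembczy\'nski.
Surrogate regret bounds for generalized classification performance metrics.
\emph{Machine Learning}, 106:549--572, 2017. arXiv:1504.07272.

\bibitem[Koyejo et~al.(2014)]{Koyejo14}
O.~Koyejo, N.~Natarajan, P.~Ravikumar, and I.~S. Dhillon.
Consistent binary classification with generalized performance metrics.
In \emph{NIPS}, 2014.

\bibitem[Mao et~al.(2025)]{Mao25}
A.~Mao, M.~Mohri, and Y.~Zhong.
Principled algorithms for optimizing generalized metrics in binary classification.
In \emph{ICML}, 2025. arXiv:2512.23133.

\bibitem[Parambath et~al.(2014)]{Parambath14}
S.~P. Parambath, N.~Usunier, and Y.~Grandvalet.
Optimizing F-measures by cost-sensitive classification.
In \emph{NIPS}, 2014.

\bibitem[Scott(2012)]{Scott12}
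C.~Scott.
Calibrated asymmetric surrogate losses.
\emph{Electronic Journal of Statistics}, 6:958--992, 2012.

\bibitem[Zhang(2004)]{Zhang04}
T.~Zhang.
Statistical behavior and consistency of classification methods based on convex risk minimization.
\emph{Annals of Statistics}, 32:56--85, 2004.

\end{thebibliography}

\appendix

\section{Deferred Proofs from Section~\ref{sec:necessity}}
\label{app:necessity}

The proof of Theorem~\ref{thm:main} does not depend on the appendices.

\subsection{Proof of Theorem~\ref{thm:exact}}

Steps~1--3 do not use (A2). Since $\phi$ takes a value below $\phi(0)$, convexity gives $d_+<0$, so $0<\rho\le\tau$. A point $x$ lies in $Z$ if and only if $C_x'(0-)\le0\le C_x'(0+)$. By the equalities in \eqref{eq:slopes},
\[
Z=\Bigl\{\rho\gamma\le\frac{\eta}{1-\eta}\le\frac{\gamma}{\rho}\Bigr\}.
\]
The stated condition is therefore equivalent to $\E[|w|\ind_Z]=0$. If it holds, \eqref{eq:excess} and \eqref{eq:outside} give calibration.

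Conversely, suppose that $\E[|w|\ind_Z]>0$. Take a sequence $(f_l)$ that minimizes $\calR_\phi$. Let $g_l$ equal $-(\sgn w)/l$ on $Z$ and $f_l$ elsewhere. Since $0$ minimizes $C_x$ for $x\in Z$ and $\phi$ is non-increasing,
\[
\calR_\phi(g_l)\le\calR_\phi(f_l)+(1+\gamma)\bigl(\phi(-1/l)-\phi(0)\bigr).
\]
So $(g_l)$ also minimizes $\calR_\phi$. But $Z\subset S(g_l)$, so by \eqref{eq:excess} it does not minimize $\calR$. By Lemma~\ref{lem:linear}, $\U_\phi$ is not calibrated. \qed

\subsection{Proof of Proposition~\ref{prop:failure}}

In the stated ranges of $\tau$, the lower bound on $u$ required by Theorem~\ref{thm:main} is less than $1$. Let $X$ be uniform on $(0,1)$ and $\eta(x)=x^\varepsilon$, so that $\pi=1/(1+\varepsilon)$. As $\varepsilon\to0$, the surrogate utility of the constant function $t$ tends to $k(1-\phi(t))/(k+\phi(t))$ for the F$_\beta$-measure, and to $1-\phi(t)$ for the Jaccard index. Both limits tend to $1$ as $t\to\infty$. Choosing $t$ large and then $\varepsilon>0$ small gives the required bound on $u$.

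The variable $\eta(X)$ has a positive density on $(0,1)$, and the interval $[\rho\gamma,\gamma/\rho]$ has positive length. Hence the condition of Theorem~\ref{thm:exact} fails. \qed

\subsection{An Example Satisfying All Hypotheses}
\label{app:example}

Take the loss \eqref{eq:logistic}, with $\tau$ as in Proposition~\ref{prop:failure}. Let $\eta(X)$ equal $\varepsilon$ or $1-\varepsilon$, each with probability $\frac12$. The functions $t\sgn(\eta-\frac12)$ with $t$ large show that $u\to1$ as $\varepsilon\to0$. So for small $\varepsilon$ the bound on $u$ holds. Moreover $\gamma$ has a positive finite limit, so the odds $\eta/(1-\eta)$ eventually lie outside $[\rho\gamma,\gamma/\rho]$, and $Z$ is null.

Each $C_x$ is strictly convex and tends to infinity in both directions. Hence $\U_\phi$ has an almost surely unique maximizer, which takes two nonzero values. Since $\phi$ is smooth away from $0$, the second alternative of (A2) holds.

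\section{Calibration of General Linear-fractional Metrics}
\label{app:general}

The general utility and surrogate of \citet{Bao20} are given by
\begin{align*}
N&=a_{0,+1}(\pi-\fn)+a_{0,-1}\fp+b_0, &
D&=a_{1,+1}(\pi-\fn)+a_{1,-1}\fp+b_1,\\
N_\phi&=a_{0,+1}(\pi-\fn_\phi)+a_{0,-1}\fp_\phi+b_0, &
D_\phi&=a_{1,+1}(\pi+\fn_\phi)+a_{1,-1}\fp_\phi+b_1,
\end{align*}
where $a_{0,+1}>0\ge a_{0,-1}$, $a_{1,\pm1}\ge0$, and $0\le\U\le1$. We take $b_1>0$, which says that $D$ is always positive. Put
\[
p_\pm(v)\doteq a_{0,+1}\pm a_{1,+1}v,\qquad q(v)\doteq a_{1,-1}v-a_{0,-1}.
\]
Up to additive constants,
\[
vD-N=p_-(v)\fn+q(v)\fp,\qquad vD_\phi-N_\phi=p_+(v)\fn_\phi+q(v)\fp_\phi.
\]

\begin{theorem}[General case]
\label{thm:general}
Let $\phi$ be convex, non-increasing and $\tau$-discrepant, with $0<\tau<1$ and $d_-<0$, and assume (A2). Suppose that $p_+(u)$, $q(u)$, $p_-(\U^\dagger)$ and $q(\U^\dagger)$ are positive, and that $\gamma\doteq q(u)/p_+(u)$ and $c\doteq q(\U^\dagger)/p_-(\U^\dagger)$ satisfy \eqref{eq:costs}. Then $\U_\phi$ is calibrated at $\P$.
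\end{theorem}

\begin{proof}
Both denominators are at least $b_1$ and both numerators are bounded above, so Lemma~\ref{lem:linear} applies to both ratios. We have \eqref{eq:costs} by assumption, and $d_+\ge\tau d_->d_-$. Steps~2 and~3 are unchanged. In Step~4, choose $g$ with $v=\U_\phi(g)$ so close to $u$ that $p_+(v)$ and $q(v)$ are positive.
\end{proof}

To compare with Theorem~17 of \citet{Bao20}, let $f^*$ be the maximizer assumed there, and write $r(v)\doteq q(v)/p_-(v)$. We take $b_1>0$, $d_-<0$ and $p_+(u),q(u)>0$, which are implicit in its proof. Its conditions (b) and (c) then read\footnote{The printed condition (b) has $a_{1,-1}+a_{0,-1}$ in a denominator. We read it as $a_{1,-1}-a_{0,-1}$, in agreement with the quantity $H(1)$ computed in their proof. The two coincide for the F$_\beta$-measure and the Jaccard index.}
\[
\tau\le\gamma/r(1)\qquad\text{and}\qquad\tau\le r(\U(f^*))/\gamma.
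\]
The first forces $p_-(1)>0$, so on $[0,1]$ the function $p_-$ is positive and $r$ is non-decreasing. Therefore
\[
0<\tau\gamma\le r(\U(f^*))\le r(\U^\dagger)=c\le r(1)\le\gamma/\tau.
\]
This gives \eqref{eq:costs} and $q(\U^\dagger)>0$, so Theorem~\ref{thm:general} applies.

\end{document}
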